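# Variable selection without moments for corrupted linear mixed-effects models: optimal thresholds under small-ball designs

Claude

*Autonomous unpublished manuscript*

**Abstract** We select fixed and random effects in a linear mixed model after an adversary has rewritten $n_0$ of the $n$ groups and $N_0$ more of the $N$ observations, covariates included. The errors are i.i.d., and neither they nor the random effects need any moment. We determine the minimax signal thresholds for both kinds of effects up to constants: corruption acts as if $n_0^2/n+N_0^2/N$ were added to the logarithm of the dimension. The estimated fixed effects keep their oracle normal limit when this quantity vanishes, and this requirement cannot be weakened. We assume known bounds on an error quantile, on the sparsity and on the (small) corruption fractions, enough observations and groups, and a normalized design with a small-ball property. For suitable random designs that property holds once the group size exceeds a multiple of the sparsity plus the number of candidate random effects. The procedure takes polynomial time when these two numbers are bounded, but not in general.

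**Keywords** Linear mixed-effects models · Fixed and random effects selection · Adversarial contamination · Oracle property · Minimax threshold

## 1 Introduction

Consider $n$ groups generated by

$$y_i=x_i\beta+z_ib_i+\varepsilon_i,\qquad i=1,\dots,n,\tag{1}$$

where $x_i$ and $z_i$ are nonrandom matrices of sizes $l_i\times p$ and $l_i\times q$. Put $N=\sum_i l_i$ and $l=N/n$. The vectors $b_i$ are i.i.d. The errors $\varepsilon_{ik}$ are i.i.d. and independent of the $b_i$. Both laws are arbitrary. We want to find

$$S=\{j:\beta_j\ne0\},\qquad T=\{j:b_{1j}\text{ is not degenerate}\}.$$

If $b_1$ has a covariance matrix $D=(d_{jk})$, then $T=\{j:d_{jj}>0\}$. Before we see the data, an adversary who knows everything may replace all records $(y_{ik},x_{ik},z_{ik})$ in at most $n_0$ groups, and at most $N_0$ other records.

For uncorrupted data, penalized likelihood methods were developed by Bondell et al. (2010), Ibrahim et al. (2011) and Fan and Li (2012). Ahn et al. (2012) and Peng and Lu (2012) avoided normality. Our starting point is Wu et al. (2017). They project out the random effects, select the fixed effects, and then select the random effects from products of residuals. Their Theorems 2 and 4 give the oracle property of a local minimizer for fixed $p$ and $q$ under fourth moments. In high dimensions, Li et al. (2022) studied optimal estimation and inference. Chen et al. (2026) proved finite-sample selection consistency under sub-Weibull tails and an irrepresentable condition, treating $\beta$ as known in their random-effects theory.

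None of these guarantees covers corrupted data. Wang et al. (2026) select fixed effects robustly, assuming bounded group sizes, more than two moments and incoherence; their breakdown statement is conditional on the outliers receiving weight zero. Optimal contamination rates are known for other problems, including sparse regression (Gao 2020) and learning from untrusted batches (Qiao and Valiant 2018). Mean estimation has been studied with symmetric noise and no moments (Novikov et al. 2023), and with both batches and single points corrupted (arXiv:2602.20698).

Mixed models raise two further difficulties. There are $nq$ nuisance coefficients, possibly a constant fraction of $N$, and a linear projection spreads one bad record over its whole group. Moreover, a few changes within each group can imitate a random effect. We know of no earlier result giving the resulting selection thresholds.

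We keep the two-stage plan of Wu et al. (2017), but replace the projection by a nonlinear score. It is exactly free of the nuisance effects, and no single record can move it much. Let $\sigma$ bound a quantile of the error differences, let $\delta$ be the error probability, and define

$$\Lambda_k=\log\frac{2k}{\delta}+\frac{n_0^2}{n}+\frac{N_0^2}{N},\qquad
\tau_F=\sigma\sqrt{\frac{\Lambda_p}{N}},\qquad
\tau_R=\frac{\sigma^2}{l}\left(\sqrt{\frac{\Lambda_q}{n}}+\frac{\Lambda_q}{n}\right).\tag{2}$$

Suppose $|S|\le s_0$, and that $n_0/n$, $N_0/N$, $s_0\log(2p/\delta)/N$, $\log(2q/\delta)/N$ and $\log\{(1+|T|)/\delta\}/n$ are below a small constant. Under small-ball conditions on the design, we obtain the following results.

- Fixed effects larger than $C\tau_F$, and random effects with squared spread larger than $C\tau_R$, are selected exactly. No moments, symmetry or irrepresentable condition are needed. The constant $C$ depends only on the small-ball constant, and $q$ may be proportional to $l$.
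- Neither threshold can be improved by more than a constant on any design with normalized columns, even with Gaussian errors and uncorrupted covariates.
- If $n_0^2/n+N_0^2/N\to0$, the estimated fixed effects have the same normal limit as their oracle version on clean data. Otherwise no method can guarantee a centered root-$N$ normal limit.

For fixed $\delta$, with $\eta=n_0/n$ and $\epsilon=N_0/N$, the thresholds read

$$\frac{\tau_F}{\sigma}\asymp\sqrt{\frac{\log 2p}{N}}+\frac{\eta}{\sqrt l}+\epsilon,\qquad
\frac{\tau_R}{\sigma^2}\asymp\frac1l\sqrt{\frac{\log 2q}{n}}+\frac{\log 2q}{N}+\frac\eta l+\frac{\epsilon}{\sqrt l}+\epsilon^2 .$$

These gains have two costs. We verify the design conditions for random designs with $l\ge C(s_0+q)$, whereas Wu et al. (2017) allow $l_i=q+1$. Also, our computation is exponential in $s_0+q$.

Section 2 constructs the procedure and states its properties. Section 3 treats the tuning parameters, Section 4 gives the lower bounds, and Section 5 discusses limitations. Conditions and proofs are in the Appendix.

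## 2 Methodology development

Throughout, $\kappa\in(0,1/2]$ is the constant in conditions (C1)–(C5) of the Appendix, $s_0\ge1$, and $\delta\in(0,1/4]$. Unless stated otherwise, positive constants $c,C$ depend only on $\kappa$. All upper bounds hold for every adversary.

### 2.1 Selection of fixed effects

A *block* is a set of $m$ disjoint pairs of observations, with indices fixed in advance. The members of a pair may belong to the same group or to different groups. Differencing the uncorrupted pairs gives

$$Y_k=w_k^\top\theta^*+e_k,\quad k=1,\dots,m,\qquad \theta^*=(\beta,b_1,\dots,b_n),\tag{3}$$

where the $e_k$ are independent and symmetric.

Let $\Theta$ be a linear space of parameter values and $f$ a nonzero linear functional on it. From the observed rows compute $R(\theta)=\#\{k:|Y_k-w_k^\top\theta|>\sigma\}$ and

$$\Delta(t)=\min_{\theta\in\Theta:\,f(\theta)\le t}R(\theta)-\min_{\theta\in\Theta:\,f(\theta)\ge t}R(\theta).\tag{4}$$

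Each minimum is the number of rows that must be discarded before a one-sided hypothesis fits. Such counts are related to least median of squares (Rousseeuw 1984) and to inverse sensitivity (Asi and Duchi 2020). Symmetrizing by differences is also a standard device; see Pensia et al. (2020).

A direct counting argument locates $f(\theta^*)$ from $\Delta$ only to within order $\sigma$. To reach order $\sigma/\sqrt m$, we average, clip, and average again. Put $H=3\sigma/\kappa$, $L=8H/\kappa$ and $\psi(t)=\max\{-1,\min(t,1)\}$, and define the *score* $G$ by

$$Z(t)=\frac{2}{\kappa m}\int_{-H}^{H}\Delta(t+t')\,dt',\qquad
G(t)=\frac1{8h}\int_{-4h}^{4h}\psi\{Z(t+t')/h\}\,dt'.\tag{5}$$

In the first stage we use $J$ blocks such that no group meets two of them. For a confidence parameter $v\ge1$, set

$$A=L\left(\sqrt{\frac v{Jm}}+\frac{N_0}{Jm}\right),\qquad
h=\min\left\{H,\max\left(\frac L{\sqrt m},\frac{256A}{\kappa^2}\right)\right\},\qquad
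\lambda=\frac Ah+\frac{2n_0}J,\tag{6}$$

and

$$\rho(v)=\frac{32h\lambda}{\kappa},\qquad r(v)=\sigma\left(\sqrt{\frac vN}+\frac{N_0}N+\frac{n_0}{\sqrt{JN}}\right).$$

Call $v$ *admissible* if

$$\sqrt{v/N}+N_0/N+n_0/J\le\kappa^4/2048.\tag{7}$$

For $M\subset\{1,\dots,p\}$, let $\Theta_M$ consist of all $(\beta,b_1,\dots,b_n)$ with $\beta$ supported on $M$. Given a unit vector $u$ supported on $M$, let $\bar G$ be the average of the $J$ scores for $\Theta_M$ and $f(\theta)=u^\top\beta$. Define

$$\hat f(M,u,v)=\inf\{t:\bar G(t)\le0\}.$$

**Theorem 1** *Assume (C1) and (C2), and let $v$ be admissible. Fix $M\supset S$ with $|M|\le2s_0$ and a unit vector $u$ supported on $M$. With probability at least $1-2e^{-v}$,*

$$|\hat f(M,u,v)-u^\top\beta|\le\rho(v)\le Cr(v).$$

This bound involves neither $|M|$, nor $q$, nor the size of the random effects.

Put $v_k=2k\log(4p/\delta)$. Call a set $M$ with $|M|\le s_0$ *sufficient* if

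$$|\hat f(M\cup E,u,v_k)|\le\rho(v_k)\tag{8}$$

for every $1\le k\le s_0$, every $k$-element set $E$ disjoint from $M$, and every $u$ with entries $\pm k^{-1/2}$ on $E$ and zero elsewhere. Let $\hat S$ be a sufficient set of smallest size, or the empty set if there is none. With $u_j$ the $j$th coordinate vector, put $\hat\beta_j=\hat f(\hat S,u_j,1)$ for $j\in\hat S$, and $\hat\beta_j=0$ otherwise.

**Theorem 2** *Assume (C1) and (C2). Suppose $v_{s_0}$ is admissible and $\min_{j\in S}|\beta_j|\ge Cr(v_1)$. When $J\ge\kappa n$, the last condition follows from $\min_{j\in S}|\beta_j|\ge C\tau_F$ with a larger $C$.*

*(a) Sparsity: $P(\hat S=S)\ge1-\delta$.*

*(b) Asymptotic normality: suppose also that $\kappa$ is fixed, $\delta\to0$, $J\to\infty$ and $n_0^2/J+N_0^2/N\to0$. Then for $j\in S$,*

$$\frac{\sqrt N}{\sigma}(\hat\beta_j-\beta_j)=\frac1{\sqrt J}\sum_{a=1}^J\xi_{aj}+o_p(1).\tag{9}$$

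*The vectors $\xi_a$ are independent and centered, with entries bounded by $C$. The oracle estimate, which uses $S$, the clean data and $n_0=N_0=0$, has the same expansion with the same $\xi_a$. Any fixed number of coordinates converges in law to $\mathcal N(0,V)$ whenever the corresponding part of $J^{-1}\sum_a\operatorname{Cov}(\xi_a)$ converges to $V$.*

Part (a) permits $J=1$, provided corrupted groups are counted as corrupted observations. For bounded group sizes this still gives the order $\tau_F$, and the fixed effects then need only be identified by the pooled sample.

### 2.2 Selection of random effects

The second stage uses $J$ *units*, each made of two disjoint blocks of $m$ pairs. No group may meet two units. In unit $a$ we designate two of its groups, $i_a\ne i'_a$. The values of $J$ and $m$ may differ from those of the first stage, and (6) and (7) now refer to the new values.

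With equal group sizes the natural choice is as follows. Unit $a$ consists of groups $2a-1$ and $2a$, their $k$th observations are paired, and the pairs are split into two blocks of size $\lfloor l/2\rfloor$. The first block of each unit is used in the first stage. We call this the *standard layout*.

Let $G_{a1j}$ and $G_{a2j}$ be the scores of the two blocks of unit $a$ for the space $\Theta_{\hat S}$ and the functional $f_{aj}(\theta)=b_{i_aj}-b_{i'_aj}$. Take $v=\log(2q/\delta)$ in (6) and set

$$U_j=\frac1J\sum_{a=1}^JG_{a1j}(0)G_{a2j}(0),\qquad \hat T=\{j:U_j>\lambda\}.\tag{10}$$

As with the off-diagonal moments of Ahn et al. (2012), multiplying terms with independent errors avoids estimating the error variance. Only the set $\hat S$ enters (10), so the estimation error of $\hat\beta$ plays no part. Define

$$\pi_j=E\min\{(b_{1j}-b_{2j})^2/(16h^2),\,1\},$$

which is positive exactly when $j\in T$.

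**Theorem 3** *Assume (C1) and (C3), and let $v=\log(2q/\delta)$ be admissible. If $\pi_j>64\lambda/\kappa$ for every $j\in T$, then*

$$P(\hat T\ne T)\le P(\hat S\ne S)+\delta+|T|e^{-\kappa^2J/32}.\tag{11}$$

When moments exist we can also estimate $d_{jk}$. Let $W_{a1},W_{a2}$ and $Y_{a1},Y_{a2}$ be the design matrices and responses of the two blocks of unit $a$. Let $I$ be the set of units for which there are vectors $\alpha_1,\alpha_2$, of squared norm at most $1/(\kappa^3m)$, such that

$$\alpha_1^\top W_{a1}\theta=f_{aj}(\theta),\qquad \alpha_2^\top W_{a2}\theta=f_{ak}(\theta)\qquad\text{for all }\theta\in\Theta_{\hat S}.$$

Using the solutions of least norm, put $V_a=(\alpha_1^\top Y_{a1})(\alpha_2^\top Y_{a2})/2$. Delete the $n_0+N_0$ terms of largest absolute value, sum the rest, and divide by $|I|$ to obtain $\hat d_{jk}$.

**Theorem 4** *Assume (C1) and (C3).*

*(a) Sparsity: the bound (11) holds if $\log(2q/\delta)$ is admissible and*

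$$P\{(b_{1j}-b_{2j})^2\ge C\tau_R\}\ge\kappa\qquad\text{for all }j\in T.\tag{12}$$

*If the active $b_{1j}$ have kurtosis at most $K$ and $\kappa\le1/(2K+6)$, then $\min_{j\in T}d_{jj}\ge C\tau_R$ implies (12).*

*(b) Asymptotic normality: let $\kappa$, the error law and the law of $(b_{1j},b_{1k})$ be fixed, with $E\varepsilon_{11}^2<\infty$ and $E(b_{1j}^4+b_{1k}^4)<\infty$. Suppose $J\to\infty$, $P(\hat S=S)\to1$ and $n_0+N_0=O(1)$. Then*

$$\sqrt J(\hat d_{jk}-d_{jk})=\frac{\sqrt J}{|I^\circ|}\sum_{a\in I^\circ}(V_a^\circ-d_{jk})+o_p(1),$$

*where $I^\circ$ and $V_a^\circ$ are computed from $S$ and the clean data. The leading term has bounded variance, and has a centered normal limit whenever that variance converges.*

Replacing every $x_i$ by $x_i+z_i\Gamma$, for any matrix $\Gamma$, changes neither the scores nor (C2) and (C3). Indeed, the substitution $b_i\mapsto b_i+\Gamma\beta$ preserves $\Theta_M$, $\beta$ and $b_i-b_{i'}$. The two sets of covariates may therefore be arbitrarily highly correlated.

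Wu et al. (2017) point out a difficulty with covariates that are candidates for both roles. A variant of (10) handles this case and also allows $q>l$. Suppose $x_i=z_i$, $b_{1j}=0$ for $j\notin T$, and $|S\cup T|\le s_0$. Let $\Theta^E$ consist of the parameters with $\beta=0$ and every $b_i$ supported on $E$. Write $U_j(E)$ for (10) computed with $\Theta^E$ and

$$v=(s_0+1)\log(2q)+\log(3/\delta).$$

Define

$$\tilde T=\Big\{j:\max_{|M|\le s_0}\ \min_{|M'|\le s_0}U_j(M\cup M'\cup\{j\})>\lambda\Big\}.$$

**Theorem 5** *In this setting assume (C1) and (C4), and suppose $v$ is admissible and $v\le\kappa^2J/32$. If (12) holds with $\log(2q/\delta)$ replaced by $v$ in $\tau_R$, then $P(\tilde T=T)\ge1-\delta$.*

Once $T$ is found, we use its columns as random covariates and the other columns as fixed covariates. Theorem 2 then recovers $S\setminus T$, provided its conditions hold for that model.

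## 3 Selection of tuning parameters

The procedure needs upper bounds $\sigma,s_0,n_0,N_0$ and the design constant $\kappa$. Conservative values are allowed as long as (C1) and (7) hold, and the thresholds then refer to those values. For consistency alone, nothing need be known about either distribution.

**Corollary 1** *Fix the error law, the nonzero coordinates of $\beta$, and the law of the nondegenerate coordinates of $b_1$. Assume (C2) with $J\ge\kappa n$ and (C3), with $\kappa$ and $s_0$ fixed. Take $\delta=1/n$ and suppose $\Lambda=\max(\Lambda_p,\Lambda_q)=o(n)$. With $\sigma=(n/\Lambda)^{1/8}$, we have $P(\hat S=S,\hat T=T)\to1$.*

For bounded group sizes, this permits $\log(pq)=o(n)$ and any vanishing fraction of corrupted data, whatever the two distributions are.

In the standard layout, $\Delta$ is a step function determined by an arrangement of $2m$ hyperplanes in dimension at most $2s_0+2q$. The search (8) involves $(2p)^{O(s_0)}$ tests. The cost is thus polynomial in $N$ and $p$ when $s_0$ and $q$ are bounded.

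## 4 Optimality study

**Theorem 6** *Let the design satisfy (C5), and let the errors be $\mathcal N(0,\kappa\sigma^2/32)$, so that (C1) holds. In each statement the adversary changes only responses.*

*(a) Every selector of $S$ errs with probability at least $\delta$, for some adversary, in some model with $b_i=0$ and $\beta\in\{0,c\tau_Fu_1,\dots,c\tau_Fu_p\}$.*

*(b) Every selector of $T$ errs with probability at least $\delta$, for some adversary, in some model with $\beta=0$ and at most one nonzero random effect, distributed as $\mathcal N(0,c\tau_R)$.*

*(c) Suppose $n\to\infty$ and $n_0^2/n+N_0^2/N\ge\omega$ for a fixed $\omega>0$. Then no estimate has an expansion of the form (9), under all adversaries, at both $\beta$ and $\beta+c\sigma\sqrt{\omega/N}\,u_j$.*

The active effect in (b) satisfies (12) with $c/2$ in place of $C$. Hence, under (C5) and with $J\ge\kappa n$, the thresholds in Theorems 2(a) and 4(a) are optimal up to constants, and the corruption condition in Theorem 2(b) is necessary. The next result supplies designs to which the upper bounds apply.

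**Proposition 1** *Use the standard layout, with $n\ge2$ and $l_i=l$. Let $z_{ik}=(1,\tilde z_{ik}^\top)^\top$. Suppose that, for some $\Gamma$, the vectors $(x_{ik}-\Gamma^\top z_{ik},\tilde z_{ik})$ are i.i.d. and centered, with covariance at least the identity, and that all their linear combinations have kurtosis at most $K$. There are $\kappa$ and $C$, depending only on $K$, with the following properties.*

*(a) If $l\ge C(s_0+q)$ and $N\ge Cs_0\log(2p)$, then with probability at least $1-e^{-N/C}$, (C2) and (C3) hold for all $S$ with $|S|\le s_0$.*

*(b) If $l\ge Cs_0$ and $N\ge Cs_0\log(2q)$, the same is true of (C4). This part needs the assumptions on $\tilde z_{ik}$ only.*

Independent random signs, for example, satisfy these assumptions and also (C5).

## 5 Discussion

Under the stated design conditions, the fourth moments of Wu et al. (2017) are unnecessary for selection, the dimensions may grow, and the cost of corruption is known up to constants. The two kinds of corruption act differently. Corrupting a fraction $\eta$ of the groups hides variances of order $\sigma^2\eta/l$. The same fraction of freely placed observations hides variances of order $\sigma^2(\eta/\sqrt l+\eta^2)$.

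Several limitations remain. Our random-effects theorem does not cover groups of size $q+1$. The numerical constants, including the tolerated corruption fraction, are conservative, and we do not claim that the limiting variances are efficient. Theorem 4(b) needs moments and boundedly many corruptions. Theorem 5 matches the lower bound when $s_0$ is bounded or the corruption terms dominate; otherwise it has $s_0\log q$ in place of $\log q$. Finally, we do not know whether (2) is attainable in polynomial time when $s_0+q$ grows.

## 6 Appendix

A block is *regular for $(\Theta,f)$* if its uncorrupted rows satisfy

$$\#\{k:|w_k^\top\theta|\ge\kappa|f(\theta)|\}\ge\kappa m\qquad\text{for every }\theta\in\Theta.$$

This is a fixed-design form of the small-ball condition of Mendelson (2015). The procedure does not need to know which blocks are regular. Our conditions are as follows.

(C1) $P(|\varepsilon-\varepsilon'|>\sigma)\le\kappa/16$ for two independent errors $\varepsilon,\varepsilon'$. Every law satisfies this for some $\sigma>0$.

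(C2) $|S|\le s_0$, and the first stage has $Jm\ge\kappa N$. For every $M\supset S$ with $|M|\le2s_0$ and every unit vector $u$ supported on $M$, at least $\kappa J$ blocks are regular for $(\Theta_M,u^\top\beta)$.

(C3) The second stage has $Jm\ge\kappa N$ and $J\ge\kappa n$. In at least $\kappa J$ units, both blocks are regular for $(\Theta_S,f_{aj})$ for all $j$.

(C4) The second stage has $Jm\ge\kappa N$ and $J\ge\kappa n$. For every $E\supset S\cup T$ with $|E|\le2s_0+1$ and every $j\in E$, both blocks are regular for $(\Theta^E,f_{aj})$ in at least $\kappa J$ units.

(C5) The columns $x_i^{(j)}$ and $z_i^{(j)}$ satisfy $\sum_i\|x_i^{(j)}\|^2\le N/\kappa$ and $\sum_i\|z_i^{(j)}\|^4\le nl^2/\kappa$ for all $j$.

We use the following standard facts; see Boucheron et al. (2013).

- *Bounded differences.* Suppose changing the $k$th of several independent arguments changes $\Phi$ by at most $c_k$. Then $\operatorname{Var}\Phi\le\sum c_k^2/4$, and each one-sided deviation of size $t$ from $E\Phi$ has probability at most $\exp(-2t^2/\sum c_k^2)$.
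- *Chernoff.* A sum of independent $[0,1]$ variables with total mean $\mu$ is at most $\mu/2$ with probability at most $e^{-\mu/8}$.
- *Paley–Zygmund.* $P(X^2\ge EX^2/2)\ge(EX^2)^2/(4EX^4)$.
- *VC bound.* Over a class of sets of VC dimension $V$, the expected largest deviation of the frequencies of $m$ i.i.d. points from their probabilities is at most an absolute constant times $\sqrt{V/m}$.
- *Marton (1986).* If $P$ is a product of $k$ probability measures and $Q\ll P$, there is a coupling in which the expected number of differing coordinates is at most $\sqrt{k\,\mathrm{KL}(Q\|P)/2}$.

**Lemma 1** *Let $\min(H,L/\sqrt m)\le h\le H$.*

*(i) For arbitrary data, $G$ is nonincreasing, bounded by one in absolute value, and Lipschitz with constant $1/(4h)$. Replacing one row $(Y_k,w_k)$ changes $G(t)$ by at most $L/(mh)$.*

*(ii) For clean data with $\theta^*\in\Theta$, we have $G(t)=G^\circ\{f(\theta^*)-t\}$, where $G^\circ$ does not depend on $\theta^*$. The function $\gamma=EG^\circ$ is odd and nondecreasing, and $\gamma'$ is Lipschitz with constant $1/(\kappa h^2)$.*

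*(iii) If also (C1) holds and the block is regular, then $\gamma(t)\ge\frac14\min\{t/(4h),1\}$ for $t\ge0$.*

*Proof* (i) As $t$ increases, the first minimum in (4) cannot increase and the second cannot decrease. Hence $\Delta$, $Z$ and $G$ are nonincreasing. Replacing a row changes each $R(\theta)$ by at most one. It therefore changes $\Delta$ by at most $2$, $Z$ by at most $L/m$, and $G$ by at most $L/(mh)$. The other claims follow from $|\psi|\le1$.

(ii) Write $\Delta^\circ(t)=\Delta\{f(\theta^*)-t\}$, and define $Z^\circ$ and $G^\circ$ likewise. Translating $\theta$ by $\theta^*$ gives

$$\Delta^\circ(t)=\min_{f(\theta)\le-t}R^\circ(\theta)-\min_{f(\theta)\ge-t}R^\circ(\theta),\qquad R^\circ(\theta)=\#\{k:|e_k-w_k^\top\theta|>\sigma\},$$

which does not involve $\theta^*$. Replacing $e$ by $-e$ turns $\Delta^\circ(t)$ into $-\Delta^\circ(-t)$. The same then holds for $Z^\circ$, $\psi(Z^\circ/h)$ and $G^\circ$. Since $e$ is symmetric, all four have odd, nondecreasing expectations.

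As $|\Delta^\circ|\le m$, the function $\nu=E\psi(Z^\circ/h)$ is Lipschitz with constant $4/(\kappa h)$. The last claim follows from $\gamma'(t)=\{\nu(t+4h)-\nu(t-4h)\}/(8h)$.

(iii) For any odd nondecreasing function $\mu$, any $a>0$ and any $t\ge0$,

$$\frac1{2a}\int_{t-a}^{t+a}\mu\ \ge\ \frac{\mu(a)}2\min(t/a,1).\tag{13}$$

Indeed, for $t\le a$ the integral equals $\int_{a-t}^{a+t}\mu\ge t\mu(a)$, and the left side is nondecreasing in $t$.

Let $B=\#\{k:|e_k|>\sigma\}$, so that $EB\le\kappa m/16$. If $|f(\theta)|\ge H$, at least $\kappa m$ rows have $|w_k^\top\theta|\ge3\sigma$, and so $R^\circ(\theta)\ge\kappa m-B$. Since $R^\circ(0)=B$,

$$\Delta^\circ(t)\ge\kappa m-2B\qquad\text{for all }t\ge H.\tag{14}$$

In particular $E\Delta^\circ(H)\ge\kappa m/2$, and (13) gives $EZ^\circ(t)\ge\min(t,H)$ for $t\ge0$.

We claim that $P\{Z^\circ(4h)\ge h\}\ge3/4$. Suppose first that $h>H/2$. Then (14) applies throughout the window defining $Z^\circ(4h)$. Thus $Z^\circ(4h)\ge2H$ when $B\le\kappa m/4$, an event of probability at least $3/4$.

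Suppose instead that $h\le H/2$. Then $h\ge L/\sqrt m$ and $EZ^\circ(4h)\ge2h$. Bounded differences give $\operatorname{Var}Z^\circ(4h)\le L^2/(4m)\le h^2/4$, and Chebyshev's inequality proves the claim.

It follows that $\nu(4h)\ge1/2$. Applying (13) to $\nu$ with $a=4h$ completes the proof. □

**Lemma 2** *If $Jm\ge\kappa N$ and $v$ is admissible, then*

$$\lambda\le\kappa^2/128,\qquad h\lambda\le Cr(v),\qquad h\le C\{\sigma/\sqrt m+r(v)\}.$$

*Proof* We have $A\le8H\kappa^{-2}(\sqrt{v/N}+N_0/N)$. Thus $A\le Cr(v)$, and (7) gives $256A/\kappa^2\le H$. Hence $A/h\le\kappa^2/256$. Also $2n_0/J\le\kappa^2/256$, which proves the first bound. The inequality $h\le L/\sqrt m+256A/\kappa^2$ gives the third bound. It also gives

$$h\lambda\le2A+\frac{2n_0L}{J\sqrt m}\le Cr(v),$$

because $J\sqrt m\ge\sqrt{\kappa JN}$. □

*Proof of Theorem 1* Let $\bar G^\circ$ and $\bar\gamma$ denote averages over the blocks. A corrupted observation affects at most one row, and a corrupted group at most one block. By Lemma 1,

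$$\sup_t|\bar G(t)-\bar G^\circ(u^\top\beta-t)|\le\frac{N_0L}{Jmh}+\frac{2n_0}J.\tag{15}$$

Write $\rho=\rho(v)$. Lemma 2 gives $\rho\le4h$. Then (C2) and Lemma 1 give

$$\bar\gamma(\rho)=-\bar\gamma(-\rho)\ge\kappa\rho/(16h)=2\lambda.$$

Each of the $Jm$ independent errors changes $\bar G^\circ(t)$ by at most $L/(Jmh)$. Hence each one-sided deviation of size $(L/h)\sqrt{v/(Jm)}$ has probability at most $e^{-v}$. This size and the right side of (15) add up to $\lambda$. With probability at least $1-2e^{-v}$, therefore,

$$\bar G(u^\top\beta-\rho)\ge\lambda>0>-\lambda\ge\bar G(u^\top\beta+\rho).$$

Monotonicity of $\bar G$ and Lemma 2 finish the proof. □

*Proof of Theorem 2* (a) For each $k\le s_0$, apply Theorem 1 with $v_k$ to two families of the statistics in (8).

The first family has $M=S$ and all choices of $(E,u)$ with $|E|=k$. It has at most $(2p)^k$ members.

The second has $|M|\le|S|$ and $|S\setminus M|=k$, with $E=S\setminus M$ and $u$ carrying the signs of $\beta$ on $E$. Here $|M\setminus S|\le k$, so there are at most $p^k(p+1)^k$ members.

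In both families $M\cup E$ contains $S$ and has at most $2s_0$ elements. Together they have at most $(2p)^{2k}$ members. All the bounds thus hold outside an event of probability

$$2\sum_{k\ge1}(2p)^{2k}e^{-v_k}=2\sum_{k\ge1}(\delta/2)^{2k}\le\delta.$$

In the first family $u^\top\beta=0$, so $S$ is sufficient. In the second, $r(v_k)\le\sqrt k\,r(v_1)$ and the signal condition give

$$u^\top\beta\ge\sqrt k\min_{j\in S}|\beta_j|>2\rho(v_k).$$

So (8) fails for every $M\ne S$ with $|M|\le|S|$, and $\hat S=S$.

(b) By (a), we may replace $\hat S$ by $S$. For $v=1$ we have $A\sqrt m/L\to0$. Thus eventually $h=\min(H,L/\sqrt m)\asymp\sigma/\sqrt m$, and the oracle uses the same $h$. Note also that $N\asymp Jm$.

Take $u=u_j$. By Lemma 1 and (C2), $\zeta=h\bar\gamma'(0)$ lies in $[\kappa/16,1/4]$. Fix $t$ and put $t_N=t\sigma/\sqrt N$, so that $t_N/h=O(J^{-1/2})$. Lemma 1 and independence of the blocks give

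$$\bar\gamma(-t_N)=-\zeta t_N/h+O(J^{-1}),\qquad
\operatorname{Var}\{\bar G^\circ(-t_N)-\bar G^\circ(0)\}\le\frac{t_N^2}{16h^2J}=O(J^{-2}).$$

The right side of (15) is $O\{J^{-1/2}(N_0/\sqrt N+n_0/\sqrt J)\}=o(J^{-1/2})$. Consequently

$$\frac{h\sqrt N}{\zeta\sigma}\bar G(\beta_j+t_N)=\frac1{\sqrt J}\sum_a\xi_{aj}-t+o_p(1),\qquad
\xi_{aj}=\frac{h\sqrt N}{\zeta\sigma\sqrt J}\,G_a^\circ(0).$$

The $\xi_{aj}$ are centered and bounded by $C$, and depend only on the errors of block $a$. Their normalized sum is therefore tight. The left side is monotone in $t$, so using the expansion on a fine finite grid in a large interval yields (9). The argument includes the oracle as the case without corruption. The Lindeberg theorem gives the joint limit. □

*Proof of Theorem 3* Compute $U_j$ with $S$ in place of $\hat S$; this accounts for the first term of (11). Put $B_a=b_{i_aj}-b_{i'_aj}$. The two blocks of a unit have independent errors. Given all the $b_i$, the clean statistic therefore has mean

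$$\mu_j=\frac1J\sum_a\gamma_{a1j}(B_a)\gamma_{a2j}(B_a).$$

By Lemma 1, each product is nonnegative and vanishes when $B_a=0$. When both blocks are regular, it is at least $\frac1{16}\min\{B_a^2/(16h^2),1\}$.

Changing one of the $2Jm$ rows changes $U_j$ by at most $L/(Jmh)$, and changing one group changes it by at most $2/J$. As in Theorem 1, each of the events $U_j>\mu_j+\lambda$ and $U_j<\mu_j-\lambda$ has probability at most $e^{-v}$. If $j\notin T$, then $\mu_j=0$, so

$$P(U_j>\lambda)\le e^{-v}.\tag{16}$$

Let $j\in T$. The $B_a$ are i.i.d., and at least $\kappa J$ units have two regular blocks. The Chernoff bound gives $\mu_j\ge\kappa\pi_j/32>2\lambda$, except with probability at most $e^{-\kappa J\pi_j/8}\le e^{-8J\lambda}$.

By (6), $\lambda\ge\min(\sqrt{v/J},\kappa^2/256)$. If the first term is the smaller, then $v\le J$ and $8J\lambda\ge v$. Otherwise $8J\lambda\ge\kappa^2J/32$. Therefore

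$$P(U_j\le\lambda)\le2e^{-v}+e^{-\kappa^2J/32}.\tag{17}$$

Summing (16) and (17) over $j$, and using $2qe^{-v}=\delta$, proves (11). □

*Proof of Theorem 4* (a) We have $J\ge\kappa n$ and $m\ge\kappa N/J\ge\kappa l$. By Lemma 2,

$$h^2\lambda\le C\{\sigma/\sqrt m+r(v)\}r(v)\le C_1\tau_R$$

for a constant $C_1$. Choose the constant in (12) larger than $1024C_1/\kappa^2$. Since also $64\lambda/\kappa\le\kappa/2$,

$$\pi_j\ge\kappa\min\{C\tau_R/(16h^2),1\}>64\lambda/\kappa,$$

and Theorem 3 applies.

Under the kurtosis bound, $B=b_{1j}-b_{2j}$ has $EB^2=2d_{jj}$ and $EB^4\le(2K+6)d_{jj}^2$. The Paley–Zygmund inequality gives $P(B^2\ge d_{jj})\ge1/(2K+6)$.

(b) Again replace $\hat S$ by $S$. A regular block satisfies $\|W\theta\|^2\ge\kappa^3mf(\theta)^2$. Hence $W\theta\mapsto f(\theta)$ is a well-defined linear functional of norm at most $(\kappa^3m)^{-1/2}$, and $|I^\circ|\ge\kappa J$.

For $a\in I^\circ$,

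$$V_a^\circ=\tfrac12\{f_{aj}(\theta^*)+\alpha_1^\top e_{a1}\}\{f_{ak}(\theta^*)+\alpha_2^\top e_{a2}\}.$$

These variables are independent with mean $d_{jk}$. The variables $(\alpha^\top e)^2$ with $\|\alpha\|\le C$ are uniformly integrable. To see this, split each error symmetrically into a bounded part and a part of small variance. The first part contributes a bounded fourth moment and the second a small second moment.

The random effects and the errors of the two blocks are mutually independent, and $f_{aj}(\theta^*)^2f_{ak}(\theta^*)^2$ has a fixed integrable law. So the $(V_a^\circ)^2$ are uniformly integrable. This gives the Lindeberg condition, and also $V_{\max}:=\max_a|V_a^\circ|=o_p(\sqrt J)$.

At most $n_0+N_0$ units are corrupted, so every term surviving the deletion is at most $V_{\max}$ in absolute value. The trimmed sum thus differs from $\sum_{I^\circ}V_a^\circ$ by at most $3(n_0+N_0)V_{\max}$. Finally $|I|=|I^\circ|+O(1)$, and the expansion follows. □

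*Proof of Theorem 5* Because $x_i=z_i$, the clean data are also generated by $(0,\beta+b_1,\dots,\beta+b_n)$. This parameter lies in $\Theta^E$ whenever $E\supset S\cup T$, and $f_{aj}$ takes the value $b_{i_aj}-b_{i'_aj}$ on it.

By (C4) and the argument for Theorem 4(a), the bounds (16) and (17) apply to $U_j(S\cup T\cup M\cup\{j\})$ for every $j$ and every $M$ with $|M|\le s_0$. There are at most $(2q)^{s_0+1}$ such pairs $(j,M)$, each with error probability at most $3e^{-v}$. So all these comparisons with $\lambda$ are correct with probability at least $1-\delta$.

On that event, take $M=S\cup T$ in the definition of $\tilde T$ when $j\in T$, and take $M'=S\cup T$ when $j\notin T$. This shows $\tilde T=T$. □

*Proof of Corollary 1* Since $\sigma\to\infty$, (C1) holds eventually. So does admissibility, because $\Lambda=o(n)$. Both thresholds in (2) tend to zero, so Theorem 2(a) applies.

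In the second stage, $h\ge H/\sqrt m$ gives $\lambda\le C\sqrt{\Lambda/n}\to0$. Also $h^2\lambda\le C\tau_R\to0$. For $j\in T$, choose $t>0$ with $P(|b_{1j}-b_{2j}|\ge t)>0$. Then

$$\frac{\pi_j}{\lambda}\ge P(|b_{1j}-b_{2j}|\ge t)\min\left\{\frac{t^2}{16h^2\lambda},\frac1\lambda\right\}\to\infty,$$

and Theorem 3 applies. □

*Proof of Theorem 6* As in Chen et al. (2018), the adversary makes two models indistinguishable. Put $\sigma_0^2=\kappa\sigma^2/32$. Let $P_0$ be the clean law with no effects, and let $P_1,\dots,P_k$ be the alternatives, where $k=p$ in (a) and $k=q$ in (b). We first show that

$$\max_j\mathrm{KL}(P_j\|P_0)\le\Lambda_k/18\tag{18}$$

forces an error probability of at least $\delta$. One of the three terms of $\Lambda_k$ is at least $\Lambda_k/3$.

Suppose it is $\log(2k/\delta)$, and that all error probabilities on clean data are below $\delta$. For some $j$, the event of selecting exactly $\{j\}$ has $P_0$-probability below $\delta/k$ and $P_j$-probability above $3/4$. The data-processing inequality and $2k/\delta\ge8$ give

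$$\mathrm{KL}(P_j\|P_0)>\tfrac34\log(k/\delta)-\log2\ge\tfrac16\log(2k/\delta),$$

contradicting (18).

Suppose it is $N_0^2/N$. The law $P_0$ is a product over the $N$ observations. By Marton's inequality and (18), it can be coupled with $P_1$ so that the expected number of differing responses is at most $N_0/2$. Under $P_0$, the adversary draws the coupled sample and substitutes it whenever at most $N_0$ responses differ. This happens with probability at least $1/2$. On that event the selector sees the same data in the two models and errs in at least one. One of the two error probabilities is therefore at least $1/4\ge\delta$.

If the term is $n_0^2/n$, the same argument applies with the $n$ groups as coordinates.

It remains to check (18). In (a), (C5) gives

$$\mathrm{KL}(P_j\|P_0)\le\frac{c^2\tau_F^2N}{2\kappa\sigma_0^2}\le Cc^2\Lambda_p.$$

In (b), put $a_i=c\tau_R\|z_i^{(j)}\|^2/\sigma_0^2$ and $t=\sqrt{\Lambda_q/n}+\Lambda_q/n$. By (C5) and the Cauchy–Schwarz inequality,

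$$\mathrm{KL}(P_j\|P_0)=\tfrac12\sum_i\{a_i-\log(1+a_i)\}\le\min\Big(\sum_ia_i^2,\sum_ia_i\Big)\le Cn\min(c^2t^2,ct).$$

Since $n\min(t^2,t)\le4\Lambda_q$, a small enough $c$ gives (18) in both cases.

For (c), condition on the $b_i$ and put $t=c\sigma\sqrt{\omega/N}$. If $N_0^2/N\ge\omega/2$, couple the two laws maximally and independently, observation by observation. The expected number of differences is at most

$$\sum_{i,k}t|x_{ikj}|/\sigma_0\le Cc\sqrt{\omega N}\le N_0/2$$

for small $c$. Otherwise $n_0^2/n\ge\omega/2$, and we couple group by group. The expected number of differing groups is then at most

$$\sum_it\|x_i^{(j)}\|/\sigma_0\le Cc\sqrt{\omega n}\le n_0/2.$$

In either case the count is a sum of independent indicators and the relevant budget tends to infinity. By Chebyshev's inequality, the adversary can turn a sample at $\beta$ into a clean sample at $\beta+tu_j$ with probability tending to one.

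The leading terms in (9) are centered with bounded variance. If both expansions held, any subsequential limit law of $\sqrt N(\hat\beta_j-\beta_j)/\sigma$ under this adversary would have both mean zero and mean $c\sqrt\omega$, which is impossible. □

*Proof of Proposition 1* By the invariance noted in Section 2.2, we may take $\Gamma=0$. For a row pairing groups $i$ and $i'$, the variable $w^\top\theta$ is the difference of the two intercepts plus two independent centered terms. Hence

$$E(w^\top\theta)^2\ge\tfrac12\big(\|\beta\|^2+\|b_i-b_{i'}\|^2\big),\qquad E(w^\top\theta)^4\le9K\{E(w^\top\theta)^2\}^2.$$

By the Paley–Zygmund inequality, the event

$$|w^\top\theta|\ge\tfrac12\big(\|\beta\|^2+\|b_i-b_{i'}\|^2\big)^{1/2}$$

has probability at least $1/(36K)$.

Fix $M$ with $|M|\le2s_0$. As $\theta$ ranges over $\Theta_M$, these events are unions of two half-spaces in dimension at most $2s_0+2q$. They form a class of VC dimension $O(s_0+q)$. If $m\ge C(s_0+q)$, the VC bound and bounded differences show that all their frequencies in a block are at least $\kappa=1/(72K)$, except with probability $e^{-cm}$. The block is then regular for all the required functionals.

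The units are independent. The probability that more than half of them contain a failing block is at most

$$2^J(2e^{-cm})^{J/2}\le e^{-cJm/4},$$

once $C$ is large. In the standard layout $J\ge n/3$ and $Jm\ge N/9$. A union bound over at most $(p+1)^{2s_0}$ sets $M$ proves (a).

For (b), repeat the argument with $\Theta^E$. The dimension is now at most $4s_0+2$, and there are at most $(q+1)^{2s_0+1}$ sets $E$. □
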